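# Sequential Rank Screening: When One Criterion Matches the Oracle for Ultrahigh Dimensional Covariates with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Screening criteria for censored outcomes favor particular effect patterns, and Hong et al. (2018) left open how to choose among them. We determine when no choice is needed. We consider a continuous covariate given which the survival and censoring times are independent. Cumulative hazards are bounded, and hazard ratios are bounded and piecewise monotone in time and in the covariate. An irrelevant covariate may be retained with probability at most $d/p$, where $L=\log(p/d)\to\infty$. An oracle who knows the pattern then needs $\{1+o(1)\}L/I$ subjects, where $I$ is a Kullback–Leibler information. Under covariate-independent censoring, one rule can match this oracle for all patterns if and only if $L\gg(\log n)^2$. If censoring may depend arbitrarily on the covariate, the threshold is $\sqrt n$. A Hölder-type condition of order $\kappa$ on the censoring law gives the threshold $n^{1/(2+\kappa)}$. A single rank statistic, with no tuning parameter and nearly quadratic running time, attains all these thresholds.

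**Key words:** Covariate-dependent censoring; Oracle efficiency; Phase transition; Survival analysis; Variable screening.

## 1. Introduction

When covariates far outnumber subjects, it is common to score each one separately and discard those with low scores (Fan and Lv, 2008). For survival outcomes, scores have been built from marginal Cox models (Zhao and Li, 2012), rank correlations (Song et al., 2014; Chen et al., 2026), and stratified survival curves (Li et al., 2016). Each has a sure screening property when its own population index is large enough. Such results do not say which score to use.

Hong et al. (2018) stressed that a single criterion may miss early, late, or crossing differences. Their integrated powered density (IPOD) compares $\int_0^t f^\gamma$ across slices of a covariate, with the power $\gamma$ shifting the emphasis over time. They closed by asking how to identify an optimal $\gamma$ or combine several. Hong et al. (2020) combined a related family of $L_q$ criteria. Behind these proposals is a more basic question: can one criterion do as well, for every pattern, as the best criterion designed for that pattern?

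Testing theory gives partial answers. At a fixed level, a test can be close to optimal in only finitely many directions (Janssen, 2000). As the level tends to zero, data-driven smooth tests of uniformity attain efficiency one against many sequences of alternatives (Inglot and Ledwina, 1996). Thus the idea that a small level can make adaptation free is known. Kraus (2009) developed smooth tests for two censored samples, and Wei et al. (2019) found fixed-level minimax rates for monotone Gaussian means. To our knowledge, no earlier result says how large $p$ must be for uniform oracle efficiency in survival screening, or how censoring affects the answer.

This article makes three contributions under conditions (C1)–(C3) below. First, we construct a statistic that controls false retention in finite samples and attains the oracle information bound, with constant one, above an explicit threshold on $\log(p/d)$. In that range, no choice of $\gamma$, bandwidth, slicing, or combination can improve on it to first order at the same false retention rate. Second, we prove that the threshold is necessary for every rule. Third, we show that the threshold depends strongly on the censoring. Dependence of censoring on the covariate can raise it from $(\log n)^2$ to $\sqrt n$, although the oracle faces the same censoring.

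Section 2 defines the statistic, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in Section 6.

## 2. Sequential Rank Screening for Survival Outcomes

We observe $n$ independent copies of $(Y,\delta,X_1,\ldots,X_p)$, where $Y=\min(T,C)$, $\delta=1(T\le C)$, and $C\le\tau$. The active set $\mathcal M$ consists of the covariates on which the conditional law of $T$ depends. Fix a budget $d<p$ for false retentions and put $L=\log(p/d)$.

Consider one covariate $X$ with continuous distribution function $F$, and let $P$ be the law of $(T,C,X)$. Suppose that $T$ and $C$ are independent given $X$, and that $T$ has conditional hazard $\lambda(t|x)$. Define

$$
\bar\lambda(t)=E\{\lambda(t|X)\mid Y\ge t\},\qquad
h(t,x)=\log\frac{\lambda(t|x)}{\bar\lambda(t)},\qquad
I=E\{\delta\,h(Y,X)\}.
$$

We call $X$ *null* if $T$ is independent of $(X,C)$. Let $Q_P$ be the null law with hazard $\bar\lambda$ and the same distribution of $(X,C)$ as $P$. Lemma 1 shows that $I$ is the Kullback–Leibler divergence of $P$ from $Q_P$ for one observation $(Y,\delta,X)$. It therefore already accounts for the information lost to censoring.

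A *rule* $\phi\in[0,1]$ is the probability of retaining $X$ given the data. It is *valid* if $E_Q\phi\le e^{-L}=d/p$ for every null law $Q$.

### 2.1. *Construction of the Statistic*

Let $t_1<\cdots<t_m$ be the observed failure times. At $t_i$, let $R_i$ be the risk set, $N_i$ its size, and $\iota_i$ the subject who fails. We forecast $\iota_i$ from covariate ranks and compare the forecast with a uniform guess. This use of partial likelihood follows ter Schure et al. (2024).

Fix an integer $r\ge2$ and put $\eta=1/r$. Define

$$
u_l=n^{-1/2}(1+\eta)^l,\qquad \Delta_l=u_l-u_{l-1},\qquad w_l=\Delta_lu_l,\qquad s_a=(e^{\eta a}-1)/n.
$$

We use the *levels* $l\ge1$ with $u_l\le\sqrt r/2$, and the integers $0\le a\le r\log(1+n)$. An *anchor* is one of the $n+1$ gaps of the ordered covariate sample, together with a direction, left or right.

For each level $l$ and sign $\sigma\in\{-1,1\}$, take $r$ *trackers*. A tracker has a hidden state consisting of an anchor and an index $a$. Under its prior $\Pi$, the anchor is uniform and never changes. The index starts at zero and, before each failure, moves from $a$ to $a'\ne a$ with probability

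$$
w_l\,|s_a-s_{a'}|\,e^{-2|a-a'|}.\tag{1}
$$

Let $a_i$ be the index at failure $i$. Let $A_i$ consist of the first $\lfloor s_{a_i}N_i\rfloor$ members of $R_i$ met from the anchor, or all those met if there are fewer. Put $f_i=\sigma\Delta_l1_{A_i}$.

For $i=1,\ldots,m$, define recursively

$$
\bar f_i=\frac{E_\Pi\{f_i\prod_{i'<i}(1+\nabla_{i'}f_{i'})\}}{E_\Pi\prod_{i'<i}(1+\nabla_{i'}f_{i'})},\qquad
\hat g_i=\sum_{\text{trackers}}\bar f_i,\tag{2}
$$

$$
q_i(v)=\frac{e^{\hat g_i(v)}}{\sum_{v'\in R_i}e^{\hat g_i(v')}},\qquad
\nabla_if=f(\iota_i)-\sum_{v\in R_i}q_i(v)f(v).
$$

The weights in (2) are positive because $|\nabla_if_i|\le\Delta_l\le1/2$. The linear update is from Cesa-Bianchi et al. (2007), and switching priors go back to Herbster and Warmuth (1998). Gaillard and Gerchinovitz (2015) also drive several learners with a common gradient.

Let $\mathcal E^{(r)}=\prod_iN_iq_i(\iota_i)$, and let $\mathcal E$ be the average of $\mathcal E^{(r)}$ over $r=2,\ldots,\lceil\log n\rceil+1$. Writing $\mathcal E_j$ for the statistic of $X_j$, we select

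$$
\widehat{\mathcal M}=\{j:\mathcal E_j\ge p/d\}.
$$

Equation (2) is a forward recursion on $n(\log n)^{O(1)}$ states. Each $A_i$ is an interval of ranks, so cumulative sums give $\mathcal E$ in $n^2(\log n)^{O(1)}$ arithmetic operations.

## 3. Sure Screening Properties

Fix $b\ge1$, an integer $k\ge1$, and $\kappa\in[0,\infty]$. Let $\mathcal P_\kappa$ be the class of laws satisfying the following conditions.

**(C1)** $T$ and $C$ are independent given $X$, and $\lambda(t|x)=\lambda_0(t)e^{\beta(t,x)}$ on $[0,\tau]$, with $|\beta|\le b$ and $\int_0^\tau\lambda_0\le b$.

**(C2)** The range of $X$ splits into at most $k$ intervals, called *blocks*, on each of which $\beta(t,\cdot)$ is monotone for every $t$. For every pair $x,x'$, the interval $[0,\tau]$ splits into at most $k$ intervals on each of which $\beta(\cdot,x)-\beta(\cdot,x')$ is monotone.

**(C3)** For all $t,x,x'$, the function $G(t|x)=P(C\ge t\mid X=x)$ satisfies
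$$
G(t|x)\le b\{G(t|x')+|F(x)-F(x')|^\kappa\}.
$$
The last term is read as $1$ if $\kappa=0$ and as $0$ if $\kappa=\infty$.

The bounds in (C1) hold whenever the conditional densities are bounded above and below and $P(T>\tau|X)$ is bounded below. The independence in (C1) is also what the stratified Kaplan–Meier estimates in IPOD rely on. It does not follow from independence given all $p$ covariates.

Condition (C2) allows early, late, crossing, and U-shaped effects, and requires no continuity. The direction of monotonicity on a block may change with $t$. Condition (C3) is vacuous for $\kappa=0$, and holds with $\kappa=\infty$ when $C$ is independent of $X$. The statistic uses none of $b$, $k$, and $\kappa$.

We begin with the oracle benchmark, which is a standard likelihood ratio calculation.

**PROPOSITION 1.** *Assume (C1), let $L\to\infty$, and fix $\epsilon\in(0,1)$. If $nI\le(1-\epsilon)L$, every rule with $E_{Q_P}\phi\le e^{-L}$ has $E_P\phi\to0$. If $nI\ge(1+\epsilon)L$, a valid rule that knows $\beta$ has $E_P\phi\to1$. Both limits are uniform in $P$.*

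Accordingly, call a sequence of valid rules *uniformly efficient* on a class if, for each $\epsilon>0$, we have $E_P\phi\to1$ uniformly over its members with $nI\ge(1+\epsilon)L$. Define

$$
D_\kappa=\begin{cases}n^{1/(2+\kappa)},&0\le\kappa<\infty,\\ (\log n)^2,&\kappa=\infty.\end{cases}
$$

**THEOREM 1.** *The rule $1(\mathcal E\ge e^L)$ is valid for every $n\ge2$. For each $\epsilon\in(0,1]$, there are constants $A\ge1$, $c_0>0$, and $n_0$, depending only on $\epsilon,b,k,\kappa$, with the following property. If $n\ge n_0$, $P\in\mathcal P_\kappa$, and*

$$
nI\ge(1+\epsilon)L+AD_\kappa,\tag{3}
$$

*then $P(\mathcal E\ge e^L)\ge1-8\exp(-c_0nI)$.*

**COROLLARY 1.** *Whatever the dependence among the covariates, $\widehat{\mathcal M}$ contains at most $d$ null covariates on average. If $n\ge n_0$ and each active covariate satisfies (C1)–(C3) and (3), then*

$$
P(\mathcal M\subset\widehat{\mathcal M})\ge1-8|\mathcal M|\exp\{-c_0(L+D_\kappa)\}.
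$$

*This tends to one when $|\mathcal M|$ is at most polynomial in $n$. If all covariates satisfy (C1), then $E|\widehat{\mathcal M}|\le e^2d+n\sum_jI_j$.*

For the converse, we use one censoring law for each $\kappa$:

$$
C=\tau\quad(\kappa=\infty),\qquad C=\tau\{1+F(X)-V\}/2\quad(\kappa<\infty).\tag{4}
$$

Here $V$ is independent of $(T,X)$, with $P(V\le v)=v^\kappa$ on $[0,1]$, and $V=0$ when $\kappa=0$.

**THEOREM 2.** *Let $k\ge2$, and let $b\ge2^\kappa$ if $\kappa$ is finite. Suppose $L\to\infty$ and $L\le A_1D_\kappa$ for a constant $A_1$. There are $\epsilon,c_1>0$ such that every sequence of valid rules has both of the following properties.*

*(a) There are laws $P_n\in\mathcal P_\kappa$ with $nI\ge(1+\epsilon)L$ for large $n$ and $E_{P_n}\phi\to0$.*

*(b) There are laws $P_n\in\mathcal P_\kappa$ with $nI\ge c_1\sqrt{LD_\kappa}$ for large $n$ and $E_{P_n}\phi\to0$.*

*These laws have censoring (4). The conclusions hold even for rules that know the censoring law, $F$, and $\lambda_0$, and are calibrated only at the corresponding null.*

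Part (b) shows that the loss relative to the oracle is unbounded when $L/D_\kappa\to0$. Rules may be randomized, so the theorem also covers valid procedures that tune themselves on the other covariates: take those covariates to be independent noise. Theorems 1 and 2 yield our main conclusion.

**THEOREM 3.** *Let $b$ and $k$ be as in Theorem 2, and let $L\to\infty$. A uniformly efficient sequence of rules on $\mathcal P_\kappa$ exists if and only if*

$$
\log(p/d)/D_\kappa\to\infty.
$$

*Whenever one exists, sequential rank screening is such a sequence. The same holds on the subclass with censoring (4).*

## 4. Examples

In Examples 1–3, let $\log p=n^\alpha$ with $0<\alpha<1$, and let $1\le d\le n$.

**EXAMPLE 1.** *Independent censoring.* Here $\kappa=\infty$, and the proposed rule is uniformly efficient for every $\alpha$. The class includes the hazards $\lambda_0(t)\exp\{\theta_1(t)\theta_2(x)\}$ satisfying (C1), where $\theta_1$ and $\theta_2$ are unknown and have at most $k$ monotone pieces.

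**EXAMPLE 2.** *Uniform dropout over a window that shifts with the covariate.* Let $C$ given $X$ be uniform on $[\tau F(X)/2,\ \tau\{1+F(X)\}/2]$. This is (4) with $\kappa=1$. A uniformly efficient rule exists exactly when $\alpha>1/3$.

**EXAMPLE 3.** *Follow-up determined by the covariate.* Let $C=\tau\{1+F(X)\}/2$. A uniformly efficient rule exists exactly when $\alpha>1/2$. As follow-up ends for one group after another, new subjects keep arriving at the extreme of the risk set. A hazard that is monotone in both arguments can then carry a separate signal in each of about $\sqrt n$ groups.

**EXAMPLE 4.** *A short-lived effect.* Let $C=\tau=1$, let $X$ be uniform on $(0,1)$, and let $\lambda(t|x)=\exp\{1(t\le t_0,\,x>1/2)\}$. For fixed $\gamma$ and any slicing, the IPOD index is $O(t_0)$. The signal condition of Hong et al. (2018) therefore requires $t_0\gg n^{-1/2}$. Since $I\asymp t_0$, Theorem 1 requires only that $t_0$ exceed a constant multiple of $\{L+(\log n)^2\}/n$.

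## 5. Discussion

Within (C1)–(C3), the question of an optimal screening criterion has a sharp answer. Above $D_\kappa$, knowledge of the effect pattern has no first-order value. At or below that order, no data-driven choice can replace such knowledge uniformly.

The results have limits. The efficiency statements are asymptotic, the constants are large, and we have not studied numerical performance. Like any marginal method, the rule can miss active covariates with little marginal information. We do not claim that the order $\sqrt{LD_\kappa}$ in Theorem 2(b) is attained. Discrete covariates can be handled in Theorem 1 by breaking ties at random, but our lower bounds concern continuous covariates.

## 6. Supplementary Materials: Proofs

Replacing $X$ by $F(X)$, we take $X$ uniform on $(0,1)$. We treat blocks as open intervals, since their endpoints have probability zero. Put

$$
y(t,x)=P(Y\ge t\mid X=x),\qquad y(t)=\int_0^1y(t,x)\,dx,\qquad D=D_\kappa.
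$$

Constants denoted by $K$, or implied by $\lesssim$ and $\asymp$, depend only on $b,k,\kappa$. Constants $K_r$ may also depend on $r$. Throughout, $z\ge1$.

Write $\langle\cdot\rangle_i$ for the average over $R_i$. For functions $g_i$ on $R_i$, let $p_i^g$ be the probability vector proportional to $e^{g_i}$, and put $\mathrm{PL}(g)=\prod_iN_ip_i^g(\iota_i)$. We identify $\beta$ with the sequence of functions $v\mapsto\beta(t_i,X_v)$, where $X_v$ is now the covariate of subject $v$.

Let $\mathcal G_i$ contain the covariates, $t_i$, and the history strictly before $t_i$. The basic property of partial likelihood is that $\iota_i$ has conditional law $p_i^\beta$ given $\mathcal G_i$ (Cox, 1975).

We repeatedly use the following fact.

**(B)** An adapted sum with increments in $[0,K]$ is at most twice its compensator plus $Kz$, with probability at least $1-e^{-z}$.

This follows from $e^x\le1+2x$ on $[0,1]$ and the exponential supermartingale. It applies both to discrete sums and to counting process integrals.

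### 6.1. *The Likelihood Ratio*

The log likelihood ratio of $P$ to $Q_P$ for one subject is

$$
Z=\delta h(Y,X)-\int_0^Y\{\lambda(t|X)-\bar\lambda(t)\}\,dt.
$$

Let $S_n$ be its sum over the sample.

**LEMMA 1.** *Under (C1), $|Z|\le K$, $EZ=I$, and*
$$
EZ^2\asymp I\asymp\iint y\,h^2\lambda_0\,dx\,dt.
$$
*With probability at least $1-2e^{-z}$, we have $S_n-\log\mathrm{PL}(\beta)\le Kz$.*

*Proof.* Boundedness follows from (C1). The integral in $Z$ has mean zero by the definition of $\bar\lambda$. Hence

$$
I=EZ=E_{Q_P}(Ze^Z-e^Z+1)=\iint y\,(he^h-e^h+1)\bar\lambda\,dx\,dt.
$$

The moment comparisons follow because $xe^x-e^x+1\asymp x^2$ on bounded sets.

Let $N(t)$ be the number at risk. Let $\rho(t)$ be their average of $e^{h(t,X)}$, with $\rho(t)=1$ if $N(t)=0$. Then

$$
W:=S_n-\log\mathrm{PL}(\beta)=\sum_i\log\rho(t_i)-\int N(\rho-1)\bar\lambda\,dt.
$$

Failures have intensity $N\rho\bar\lambda$. Thus $\exp\{W-\int N(\rho-1)^2\bar\lambda\,dt\}$ is the terminal value of a nonnegative local martingale started at one. It follows that $W\le\int N(\rho-1)^2\bar\lambda\,dt+z$ with probability at least $1-e^{-z}$.

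Given which subjects are at risk at $t$, their values of $e^{h(t,X)}-1$ are independent, bounded, and centered. Hoeffding's inequality gives $E\exp[N(t)\{\rho(t)-1\}^2/K]\le2$. Since $\int\bar\lambda\le K$, Jensen's inequality in $t$ and Markov's inequality bound the last integral by $Kz$, with probability at least $1-e^{-z}$. ∎

*Proof of Proposition 1.* A change of measure gives

$$
E_P\phi\le e^{-\epsilon L/2}+P\{S_n>(1-\epsilon/2)L\}.
$$

Chebyshev's inequality proves the first claim. Under any null law, $\iota_i$ is uniform on $R_i$, so $\mathrm{PL}(\beta)$ has mean one. The rule $1\{\mathrm{PL}(\beta)\ge e^L\}$ is therefore valid. Lemma 1 and Chebyshev's inequality prove the second claim. ∎

### 6.2. *Movement of the Level Sets*

The next lemma is the source of the exponent $1/(2+\kappa)$. From now on, $r\ge32kb^2$. For a tracker $c$, write $\sigma_c,\Delta_c,w_c$ for its sign and level parameters.

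**LEMMA 2.** *Assume (C1)–(C3). One can choose a centered function $\beta^\circ(t,x)=\beta(t,x)-\beta\{t,x^\circ(t)\}$ and at most $2k$ trackers for each sign and each level with $u_l\le2b$. Call these trackers "used". They can be given nonrandom sets $S_c(t)$ and numbers $\zeta_c\in[1/n,1]$ such that:*

*(i) $\iint y(\beta^\circ)^2\lambda_0\,dx\,dt\lesssim I+1/n$.*

*(ii) For each $(l,\sigma)$, the corresponding sets partition $\{x:\sigma\beta^\circ(t,x)\ge u_l\}$. Each $S_c(t)$ is a possibly empty interval extending from a fixed point in a fixed direction.*

*(iii) Put $\pi_c(t)=P\{X\in S_c(t)\mid Y\ge t\}$ and $\tilde\pi_c(t)=\min\{1,\pi_c(t)+\zeta_c/y(t)\}$. For any $t_1<\cdots<t_m$ with $y(t_m)>0$, the variations*
$$
V_c=\sum_{i<m}|\log\tilde\pi_c(t_{i+1})-\log\tilde\pi_c(t_i)|
$$
*satisfy $\sum_c(V_c+nw_c\zeta_c)\le K_rD$, where the sum is over used trackers.*

*Proof.* **Centering.** Divide $\{t:y(t)\ge1/n\}$ into *epochs* as follows.

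If $\kappa=\infty$, use one epoch, and let $x^\circ$ be the midpoint of a longest block. In this case $y(t,x)\asymp y(t)$.

If $\kappa<\infty$, use the $O(\log n)$ intervals on which $2^{-j-1}<y(t)\le2^{-j}$. For an epoch $\mathcal T$, put $y_{\mathcal T}(x)=\inf_{t\in\mathcal T}y(t,x)$. Since $y(\cdot,x)$ is nonincreasing, $\int y_{\mathcal T}\ge y(t)/2$ on $\mathcal T$. Let $x^\circ$ be a $y_{\mathcal T}$-median of a block with the largest $y_{\mathcal T}$-mass.

In both cases, each side of $x^\circ$ within its block has $y(t,\cdot)$-mass at least $y(t)/K$. By monotonicity, $|h(t,x)|\ge|h(t,x^\circ)|$ throughout one side. Thus $y(t)h(t,x^\circ)^2\lesssim\int yh^2\,dx$. When $y(t)<1/n$, take $x^\circ=1/2$ and use $|\beta^\circ|\le2b$. Since $\beta^\circ=h-h(t,x^\circ)$, Lemma 1 gives (i).

**Sets.** Within a block, $\{x:\sigma\beta^\circ(t,x)\ge u_l\}$ is an initial or a final segment. Give the block two trackers. Assign the segment to the first if it contains all points sufficiently near the left end, and to the second otherwise. The other tracker receives the empty set. This gives (ii).

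By (C2), the indicator $1\{\sigma\beta^\circ(t,x)\ge u_l\}$ changes at most $2k$ times within an epoch, for each $x$. The same holds for its limit as $x$ approaches the left end of the block. Hence each $x$ enters each $S_c(t)$ at most $2k+1$ times per epoch.

**Variation.** Fix $c$ and write $\zeta=\zeta_c$. By symmetry, suppose that $S_c(t)$ extends rightward from $x_0$. Put $\mu(t)=y(t)\pi_c(t)$ and

$$
\varrho(t,x)=\frac{y(t,x)}{\zeta+\int_{x_0}^xy(t,x')\,dx'}.
$$

Because $y(\cdot,x)$ is nonincreasing, for $t<t'$ we have

$$
\log\frac{\zeta+\mu(t')}{\zeta+\mu(t)}\le\int_{S_c(t')\setminus S_c(t)}\varrho(t',x)\,dx.
$$

The total variation of $\log(\zeta+\mu)$ is at most twice its upward variation plus $\log(1+n)$. The variation of $\log y(t)$ over the epochs is at most $\log n$. Moreover, $\tilde\pi_c\ge1/n$ always, and $\tilde\pi_c=1$ after the last epoch. Therefore

$$
V_c\lesssim\log n+\sum_{\mathcal T}\int_{x_0}^1\max_{t_i\in\mathcal T}\varrho(t_i,x)\,dx.\tag{5}
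$$

Conditions (C1) and (C3) give $y(t,x)\lesssim y(t,x')+|x-x'|^\kappa$. For $0<\kappa<\infty$, it follows that

$$
\int_{x_0}^xy(t,x')\,dx'\gtrsim y(t,x)\min\{x-x_0,\ y(t,x)^{1/\kappa}\}.
$$

Consequently,

$$
\varrho(t,x)\lesssim\frac1{\zeta+x-x_0}+\min\{y(t,x)^{-1/\kappa},\ y(t,x)/\zeta\}.\tag{6}
$$

For $\kappa=0$, (6) holds with the minimum read as $y(t,x)/\zeta$.

For $\kappa=\infty$, (6) holds without the minimum, so $V_c\lesssim\log n$. Take $\zeta_c=1/n$. There are at most $K_r\log n$ used trackers, and $w_c\le1$. This proves (iii) in that case.

Now let $\kappa<\infty$. For each $x$ and $\mathcal T$, consider the time $t$ attaining the maximum in (5). If $y(t,x)\le2y_{\mathcal T}(x)$, then

$$
\varrho(t,x)\le\frac{2y_{\mathcal T}(x)}{\zeta+\int_{x_0}^xy_{\mathcal T}},
$$

and the right side has integral at most $2\log(1+n)$.

Otherwise, $y(t,x)$ exceeds twice its value at every time in a later epoch. For fixed $x$, the values arising in this second case thus decrease geometrically. Split them at $\zeta^{\kappa/(1+\kappa)}$ and sum the two geometric series. The minima in (6) then add up to at most $K\zeta^{-1/(1+\kappa)}$. The first term of (6) contributes $O(\log n)$ per epoch. We obtain

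$$
V_c\lesssim(\log n)^2+\zeta_c^{-1/(1+\kappa)}.
$$

For a tracker of level $l$, choose $\zeta_c=\max\{1/n,(nu_l^2)^{-(1+\kappa)/(2+\kappa)}\}$. Since $w_l\le u_l^2$,

$$
V_c+nw_c\zeta_c\lesssim(\log n)^2+(nu_l^2)^{1/(2+\kappa)}.
$$

Summing over the geometric levels $u_l\le2b$ gives at most $K_r\{(\log n)^3+D\}\le K_rD$. ∎

### 6.3. *Tracking the Level Sets*

**LEMMA 3.** *Each used tracker has a data-dependent law $\nu_c$ on its hidden paths with the following properties. Its anchor corresponds to the fixed point and direction of $S_c$. Its marginal law at failure $i$ is $\mathcal G_i$-measurable. Finally,*

$$
\mathrm{KL}(\nu_c\|\Pi)+w_c\sum_iE_{\nu_c}|s_{a_i}-\tilde\pi_c(t_i)|
\lesssim r(\log n+V_c)+\eta w_c\sum_i\tilde\pi_c(t_i).
$$

*Proof.* Put $x_i=r\log\{1+n\tilde\pi_c(t_i)\}$ and $x_0=a_0^*=0$. Let $a_i^*=a_{i-1}^*$ if $|x_i-a_{i-1}^*|\le2$, and let $a_i^*=\lfloor x_i\rfloor$ otherwise. Between successive resets, $x_i$ moves by more than one. Hence

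$$
V^*:=\sum_i|a_i^*-a_{i-1}^*|\le2\sum_i|x_i-x_{i-1}|\lesssim r(\log n+V_c).
$$

Also, $|s_{a_i^*}-\tilde\pi_c(t_i)|\lesssim\eta\tilde\pi_c(t_i)$, because $\tilde\pi_c\ge1/n$.

Under $\nu_c$, let the index jump to $a_i^*$ with probability $w_c|s_{a_{i-1}}-s_{a_i^*}|$, and stay put otherwise. The states visited form a subsequence of $(a_i^*)$. The total distance traveled, and hence the number of jumps, is therefore at most $V^*$. Taking the expected number of jumps gives

$$
w_c\sum_iE_{\nu_c}|s_{a_i}-s_{a_i^*}|\le w_c\sum_iE_{\nu_c}|s_{a_{i-1}}-s_{a_i^*}|\le V^*.\tag{7}
$$

In $\log(d\nu_c/d\Pi)$, the anchor contributes $\log(2n+2)$. By (1), the jumps contribute at most $2V^*$.

The prior probability of leaving $a$ is below $1/2$. It is also at most

$$
\eta w_c(s_a+1/n)\sum_{j\ne0}|j|e^{-|j|}\le2\eta w_c(s_a+1/n).
$$

A stay at step $i$ thus contributes at most $4\eta w_c(s_{a_{i-1}}+1/n)$. Summing these contributions and applying (7) proves the lemma. ∎

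For an unused tracker, let $\nu_c$ keep the prior on the anchor and hold $a_i=0$. Then $f_i=0$ and $\mathrm{KL}(\nu_c\|\Pi)\le1$. There are at most $K_r\log n$ trackers in all.

**LEMMA 4.** *Under (C1)–(C3), with probability at least $1-7e^{-z}$,*

$$
\log\mathcal E^{(r)}\ge S_n-K\eta\,nI-K_r(D+z).
$$

*Proof.* Define

$$
g_i=\sum_cE_{\nu_c}f_i,\qquad \psi_i=\sum_cE_{\nu_c}f_i^2,\qquad H=\sum_c\mathrm{KL}(\nu_c\|\Pi).
$$

The functions $g_i$ and $\psi_i$ are $\mathcal G_i$-measurable. All later sums over $c$ run over used trackers. We have $\sum_cw_c\le16kb^2$ and $\Delta_c^2\le\eta w_c$. Hence $0\le\psi_i\le1/2$. Also, $|g_i|\le8kb$.

**A pathwise inequality.** For each tracker, (2) telescopes to

$$
\prod_i(1+\nabla_i\bar f_i)=E_\Pi\prod_i(1+\nabla_if_i).
$$

Change measure to $\nu_c$, apply Jensen's inequality, and use $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. Summing over all trackers gives

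$$
\sum_i\nabla_i(g_i-\hat g_i)\le H+2\sum_i\{\psi_i(\iota_i)+E_{q_i}\psi_i\}.
$$

The definitions of $p_i^g$ and $q_i$ give

$$
\log\frac{p_i^g(\iota_i)}{q_i(\iota_i)}=\nabla_i(g_i-\hat g_i)-\mathrm{KL}(q_i\|p_i^g).
$$

The entropy inequality gives

$$
2E_{q_i}\psi_i\le\mathrm{KL}(q_i\|p_i^g)+\log E_{p_i^g}e^{2\psi_i}
\le\mathrm{KL}(q_i\|p_i^g)+K\langle\psi_i\rangle_i.
$$

The divergences cancel, leaving

$$
\log\mathrm{PL}(g)-\log\mathcal E^{(r)}\le H+K\sum_i\{\psi_i(\iota_i)+\langle\psi_i\rangle_i\}.\tag{8}
$$

**Comparison with the truth.** Since $p_i^\beta=p_i^{\beta^\circ}$, and $\beta^\circ$ and $g_i$ are bounded,

$$
E\Big\{\frac{p_i^\beta(\iota_i)}{p_i^g(\iota_i)}\,\Big|\,\mathcal G_i\Big\}
=1+\chi^2(p_i^\beta\|p_i^g)\le\exp\{K\langle(\beta^\circ-g_i)^2\rangle_i\}.
$$

Apply Markov's inequality to the resulting supermartingale, and apply (B) to $\sum_i\psi_i(\iota_i)$. With (8), this shows that, with probability at least $1-2e^{-z}$,

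$$
\log\mathrm{PL}(\beta)-\log\mathcal E^{(r)}\lesssim H+\sum_i\langle\psi_i+(\beta^\circ-g_i)^2\rangle_i+z.\tag{9}
$$

**Approximation error.** Lemma 2(ii) and the geometric spacing of the levels give, pointwise,

$$
\Big|\beta^\circ-\sum_c\sigma_c\Delta_c1_{S_c}\Big|\le\eta|\beta^\circ|+n^{-1/2},
$$

$$
\sum_cw_c1_{S_c}\le(\beta^\circ)^2\lesssim\sum_cw_c1_{S_c}+1/n.\tag{10}
$$

For numbers $e_c\in[-1,1]$, ordering each pair of trackers by level shows that

$$
\Big(\sum_c\Delta_ce_c\Big)^2\le8k\sum_cw_c|e_c|.
$$

Let $\hat\pi_c(t)$ be the fraction of the risk set with covariate in $S_c(t)$. At $t_i$, these subjects and the set $A_i$ are both counted from the same anchor. Their symmetric difference therefore has at most $N_i|s_{a_i}-\hat\pi_c(t_i)|+1$ members. Combining these facts, with all fractions evaluated at $t_i$,

$$
\langle\psi_i+(\beta^\circ-g_i)^2\rangle_i
\lesssim\frac1{N_i}+\sum_cw_c\{\eta\pi_c+E_{\nu_c}|s_{a_i}-\pi_c|+|\hat\pi_c-\pi_c|\}.
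$$

Now $\sum_i1/N_i\le1+\log n$ and $0\le\tilde\pi_c-\pi_c\le\min(1,\zeta_c/y)$. By Lemmas 2(iii) and 3, the right side of (9) is at most $K_rD+K(U_1+U_2+z)$, where

$$
U_1=\sum_{i,c}w_c\big[\eta\pi_c(t_i)+\min\{1,\zeta_c/y(t_i)\}\big],
$$

$$
U_2=\sum_{i,c}\frac{w_c\,\xi_c(t_i)}{N_i},\qquad
\xi_c(t)=N(t)\{|\hat\pi_c(t)-\pi_c(t)|-\eta\pi_c(t)\}_+.
$$

The variable $U_1$ is a sum of independent bounded terms, one per subject. By (10) and Lemma 2,

$$
EU_1\lesssim\eta n\iint y(\beta^\circ)^2\lambda_0\,dx\,dt+n\sum_cw_c\zeta_c\le K\eta nI+K_rD.
$$

Thus (B) gives $U_1\le K\eta nI+K_rD+Kz$, except with probability $e^{-z}$.

Given $N(t)$, the count $N(t)\hat\pi_c(t)$ is binomial with success probability $\pi_c(t)$. Since $e^{\pm\eta}-1\mp\eta\le\eta^2$, its moment generating function gives $Ee^{\eta\xi_c(t)}\le3$. The sum $U_2$ has bounded increments and compensator at most $K\int\sum_cw_c\xi_c\lambda_0\,dt$. Jensen's inequality in $(c,t)$, Markov's inequality, and (B) give $U_2\le K_rz$, except with probability $2e^{-z}$.

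Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* The vector $q_i$ is $\mathcal G_i$-measurable. Under a null law, $E\{N_iq_i(\iota_i)\mid\mathcal G_i\}=1$. Hence $E\mathcal E=1$, and Markov's inequality gives validity.

By Lemma 1 and Bernstein's inequality, $S_n\ge(1-\epsilon/8)nI$, except with probability $\exp(-\epsilon^2nI/K)$. Fix $r\ge32kb^2$ so large that $K\eta\le\epsilon/8$ in Lemma 4. For large $n$, this $r$ occurs in the average defining $\mathcal E$. Take $z=\epsilon nI/(8K_r)$, which is at least one if $A$ is large. Then, with the stated probability,

$$
\log\mathcal E\ge(1-3\epsilon/8)nI-K_rD-\log\lceil\log n\rceil.
$$

Since $(1-3\epsilon/8)(1+\epsilon)\ge1$, condition (3) makes this at least $L$ when $A$ is large enough. ∎

*Proof of Corollary 1.* The first two claims follow from Theorem 1 by summation. For the last, let $\theta_j=P(j\in\widehat{\mathcal M})$. Validity and the data processing inequality give

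$$
nI_j\ge\theta_j\log(\theta_jp/d)-\theta_j.
$$

So either $\theta_j\le e^2d/p$ or $\theta_j\le nI_j$. Sum over $j$. ∎

### 6.4. *Lower Bounds*

Staircase perturbations and dyadic rectangles are familiar from multivariate isotonic regression (Chatterjee et al., 2018; Han et al., 2019). The sparse mixture in part (b) follows the cone testing arguments of Wei et al. (2019). Here we place the staircase along the boundary of follow-up.

*Proof of Theorem 2.* Rescale time so that $\tau=1$, take $\lambda_0=1$, and use censoring (4). For $0<\kappa<\infty$, the function $G(t|x)^{1/\kappa}$ is 1-Lipschitz in $x$, so (C3) holds with $b\ge2^\kappa$. It is immediate for $\kappa\in\{0,\infty\}$.

Write $P_\beta$ for the law with hazard $e^\beta$, and put $Q=P_0$. We use only that $E_Q\phi\le e^{-L}$. Norms and inner products are those of $L^2\{G(t|x)\,dx\,dt\}$.

For $0\le\beta,\beta'\le1$, the log likelihood ratio of one observation is bounded. Both the Kullback–Leibler divergence and the squared Hellinger distance between $P_\beta$ and $P_{\beta'}$ are therefore of order $\|\beta-\beta'\|^2$.

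**The alternatives.** Given a constant $A_2\ge1$, we construct nonnegative functions $\varphi_1,\ldots,\varphi_M$, with $M\le D$ and $M/D$ bounded away from zero. For large $n$, they have the following properties.

1. Their Gram matrix $\Gamma$ has eigenvalues at least $1/K$ and row sums at most $K$, where $K$ does not depend on $A_2$.
2. Let $\omega\in\{0,1\}^M$, $a\ge0$, and $na^2M\le A_2D$. Then $a\sum_j\omega_j\varphi_j$ agrees almost everywhere, for $G\,dx\,dt$, with a function in $[0,1]$ that satisfies (C2) with $k=2$.
3. Uniformly in $t$, the union of their supports carries a fraction $o(1)$ of $\int G(t|x)\,dx$.

For $\kappa=\infty$, let $J=\lfloor(\log_2n)/16\rfloor$ and $M=J^2$. Use the functions

$$
2^{j+j'}1(t\le4^{-j},\ x\le4^{-j'}),\qquad J<j,j'\le2J.
$$

Their Gram matrix is the tensor square of $(2^{-|j-j'|})$. That matrix has eigenvalues in $[1/3,3]$ and row sums at most 3. The sum of the functions is at most $4n^{1/4}$ and vanishes for $x>4^{-J}$. Any nonnegative combination is monotone in $x$, and its differences between two values of $x$ are monotone in $t$. Properties 1–3 follow.

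For $\kappa<\infty$, let $M=\lfloor\theta D\rfloor$ with $\theta>0$ small, and put $x_j=j/(2M)$. Use

$$
\varphi_j=M^{1+\kappa/2}\,1\{x_{j-1}\le x<x_j,\ t\ge(1+x_{j-1})/2\}.
$$

The supports are disjoint. Each has $G$-mass $(2M)^{-2-\kappa}/\{2(1+\kappa)(2+\kappa)\}$, which gives property 1. The squared height of $a\varphi_j$ is at most $A_2\theta^{1+\kappa}$, which is at most one for small $\theta$.

Whenever $\omega_j=0$, add to the support the $G$-null set $\{x_{j-1}\le x<x_j,\ t\ge(1+x_j)/2\}$. The resulting function is a multiple of $1\{t\ge t_\omega(x)\}$, where $t_\omega$ is nondecreasing and is infinite for $x\ge1/2$. It is monotone in $x$, and its pairwise differences have at most two monotone pieces in $t$. This gives property 2.

At any time, the supports meet $\{G>0\}$ in an interval of length at most $1/(2M)$. They do so only for $t\le3/4$, when $\int G(t|x)\,dx\gtrsim1$. This gives property 3.

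For every such alternative, property 3 and the Cauchy–Schwarz inequality yield

$$
0\le\mathrm{KL}(P_\beta\|Q)-I=\int y(t)(\bar\lambda\log\bar\lambda-\bar\lambda+1)\,dt=o(\|\beta\|^2).\tag{11}
$$

**Part (a).** A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{0,1\}^M$. Greedy packing from the origin thus gives at least $e^{M/8}-1$ vectors whose weights and mutual distances are at least $M/4$.

Let $\epsilon\le1/2$. For each such $\omega$, choose $a_\omega$ by continuity so that $\beta_\omega=a_\omega\sum_j\omega_j\varphi_j$ satisfies

$$
n\,\mathrm{KL}(P_{\beta_\omega}\|Q)=(1+2\epsilon)L.
$$

Properties 1 and 2 permit this when $A_2$ is a large multiple of $A_1$. They also give $na_\omega^2M\asymp L$, uniformly in $\epsilon$.

For $\omega\ne\omega'$, we have $\|\beta_\omega-\beta_{\omega'}\|^2\gtrsim M\min(a_\omega,a_{\omega'})^2$. Hence the sample densities $p_\omega$, taken with respect to $Q$, satisfy

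$$
E_Q\sqrt{p_\omega p_{\omega'}}\le e^{-c_2L},
$$

where $c_2>0$ does not depend on $\epsilon$.

Since $M/L$ is bounded below, we can fix $\epsilon$ with $12\epsilon\le\min\{c_2,M/(8L)\}$. Keep a set $\Omega$ of $\lceil e^{10\epsilon L}\rceil$ of the vectors, and let $\bar p$ be the average of their densities. Draw $\omega$ uniformly from $\Omega$, and draw the data from $p_\omega$. Then, for large $n$,

$$
E\sqrt{\bar p/p_\omega}\le|\Omega|^{-1/2}(1+|\Omega|e^{-c_2L})\le2e^{-5\epsilon L}.
$$

So $\log\bar p\le\log p_\omega-4\epsilon L$ with probability tending to one.

Given $\omega$, the variable $\log p_\omega$ has mean $(1+2\epsilon)L$ and variance $O(L)$. It is therefore at most $(1+3\epsilon)L$ with probability tending to one. Thus $\bar p\le e^{(1-\epsilon)L}$ with probability tending to one, and

$$
E_Q(\phi\bar p)\le e^{-\epsilon L}+o(1)\to0.
$$

Some $\omega$ has retention probability no larger than this average. By (11), its information satisfies $nI\ge(1+\epsilon)L$ for large $n$.

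**Part (b).** Let $s=\lceil c_3\sqrt{LM}\rceil$, with $c_3>0$ small enough that $s\le M$. Draw $\omega$ uniformly among the vectors of weight $s$, and put $\beta_\omega=n^{-1/2}\sum_j\omega_j\varphi_j$. Property 1 and (11) give $nI\asymp s$, so $nI\ge c_1\sqrt{LD}$.

For one subject and $0\le\beta,\beta'\le1$,

$$
E_Q\Big(\frac{dP_\beta}{dQ}\frac{dP_{\beta'}}{dQ}\Big)
=E_{P_{\beta+\beta'}}\exp\int_0^Y(e^\beta-1)(e^{\beta'}-1)\,dt
\le1+K\langle\beta,\beta'\rangle.
$$

The mixture density therefore satisfies $E_Q\bar p^2\le E\exp(K\omega^{\mathrm T}\Gamma\omega')$, where $\omega'$ is an independent copy of $\omega$.

Given $\omega'$, the entries of $\Gamma\omega'$ lie in $[0,K]$ and sum to at most $Ks$. A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence

$$
E_Q\bar p^2\le(1+Ks/M)^s\le e^{L/2}
$$

for small $c_3$ and large $n$. The Cauchy–Schwarz inequality gives $E_Q(\phi\bar p)\le e^{-L/4}$, and some $\omega$ has retention probability at most this value. ∎

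*Proof of Theorem 3.* If $L/D\to\infty$, apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$. Otherwise, $L/D$ is bounded along a subsequence, and Theorem 2(a) rules out uniform efficiency along it. The alternatives used there have censoring (4). ∎
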